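# A Sharp Threshold for Decomposing Nearly Noiseless Tensors with Random Finite-Alphabet Factors and Generic Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study CP decompositions of fixed order $m\ge2$ and side length $d$ whose factor columns are fused: each column takes boundedly many values, and so clusters its mode. Suppose that the column entries are drawn independently from finite integer alphabets, the weights are generic, and the noise is exponentially small in a power of $d$. For every fixed $\varepsilon>0$, we recover up to $(1-\varepsilon)d^m$ components in polynomial time, without knowing their number. This is almost one component per tensor entry. The threshold is sharp: with Gaussian weights, no method recovers $(1+\varepsilon)d^m$ components. For random tensors of order three, earlier polynomial-time guarantees, which tolerate much more noise, stop near $d^{3/2}$ components. If each column instead has $s$ unknown generic real levels, assigned at random, we recover all clusterings for up to $(1-\varepsilon)(d/(s-1))^m$ components under the same noise bound.

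## 1 Introduction

Multiway data often carry several groupings at once. Genes, tissues and individuals may be divided in one way by one biological process and in another way by the next. The CANDECOMP/PARAFAC (CP) decomposition describes this by giving each process a rank-one component whose factor columns are constant on groups. Fusion penalties encourage such columns [1, 2]. In particular, the Fused-Orth-ALS method [1] fuses each column separately and allows the groups to be scattered over the indices. Its theory, however, concerns a known number of nearly orthogonal components, which are identifiable with or without fusion. We ask how much fusion itself can add: how many fused components can be recovered from one tensor?

We propose the Lattice-Lift algorithm and use it to answer this question for random factors, generic weights and nearly noiseless data. First, for factors over finite integer alphabets, it recovers $(1-\varepsilon)d^m$ components in polynomial time. For comparison, a parameter count shows that generic unfused decompositions cease to be unique at about $d^{m-1}/m$ components. Second, it finds the number of components exactly, which settles the rank selection question of [1] within this model. Third, we prove a matching impossibility result at $(1+\varepsilon)d^m$ components, so the computational and statistical thresholds agree to leading order. The method needs exponentially small noise. We show that any method must need this when the number of components is proportional to $d^m$, although our requirement is much stricter than that lower bound.

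**Related work.** Random order-three tensors with $d^{3/2}/\mathrm{polylog}(d)$ components were decomposed in quasi-polynomial time by Ge and Ma [3], and in polynomial time by Ma, Shi and Steurer [4] and Ding et al. [5]. Wein [6] proved that low-degree polynomials fail beyond roughly $d^{3/2}$ components drawn from $\{\pm1\}^d$. A recent preprint studies tradeoffs beyond the spectral threshold using Kikuchi matrices [7]. The algorithms of [3–5] allow equal weights, and [4] tolerates substantial noise. Ours does neither. Discrete factors are also studied in [8], and by Kueng and Tropp [9], whose matrix decompositions have $O(\sqrt d)$ components.

Our first step adapts the orthogonal lattice attack of Nguyen and Stern [10] on hidden subset sums. Lattice reduction is known to bypass low-degree barriers in other nearly noiseless problems [11, 12]. Here it gives only the linear span of the components. The method of Coron and Gini [13] for extracting binary vectors from their span uses quadratically many observations, which would again limit us to order $d^{m/2}$ components.

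The main difficulty is therefore to split a span that nearly fills the ambient space. Johnston, Lovitz and Vijayaraghavan [14] find generic rank-one matrices in a subspace of up to a quarter of the ambient dimension. Dastidar, Weicht and Wein [15] improve this to one half, and show that the same algorithm fails above $1/\sqrt2$. Telen and Vannieuwenhoven [16] use, in dual form, the higher lifts that we use. Their complexity bound for generic tensors of high rank rests on a conjecture about Hilbert functions. We prove that a lift of bounded degree works at every fixed fraction below one, for discrete random factors, where genericity arguments do not apply. The proof draws on the moment methods of Bai and Yin [17] and Haagerup and Thorbjørnsen [18]. The final splitting step follows the adjoint algebra approach of [19].

**Notations.** Calligraphic letters $\mathcal Y,\mathcal E$ denote tensors with $N=d^m$ entries, and $\circ$ is the outer product. We write $[K]=\{1,\dots,K\}$, $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. A bar denotes centering: $\bar H$ is the matrix $H$ with its column means removed, and $\bar{\mathcal Y}$ is $\mathcal Y$ centered along every mode. The space of symmetric tensors in $X^{\otimes n}$ is $\mathrm{Sym}^n(X)$. Throughout, $d$ is sufficiently large, and constants $c>0$ depend only on parameters declared fixed.

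## 2 Clustering model via tensor decomposition with fused factors

We observe $\mathcal Y=\mathcal Y^*+\mathcal E$, where

$$\mathcal Y^*=\sum_{k\in[K]}w_k\,a_{1k}\circ\cdots\circ a_{mk},\qquad a_{jk}=\mu_{jk}\mathbf 1+H_{jk}\nu_{jk}.\tag{1}$$

Here $H_{jk}\in\mathbb Z^{d\times r}$ has bounded entries, $w_k,\mu_{jk}\in\mathbb R$ and $\nu_{jk}\in\mathbb R^r$. All of these are unknown, as is $K$, which may exceed the ordinary CP rank of $\mathcal Y^*$. The *clusters* of component $k$ along mode $j$ are the level sets of $a_{jk}$. Different components give different clusterings, and the row clustering of [1] is their common refinement. Two cases are of main interest.

- **Finite alphabets.** Here $r=1$ and $a_{jk}=H_{jk}$. Examples are sign vectors and 0/1 membership vectors.
- **Free levels.** Each column takes $s$ unknown real values. Here $r=s-1$, the columns of $H_{jk}$ indicate the first $s-1$ clusters, and $\nu_{jk}$ lists their levels minus the last level $\mu_{jk}$.

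Let $U_{jk}$ be the column space of $\bar H_{jk}$, and put

$$V_k=U_{1k}\otimes\cdots\otimes U_{mk},\qquad V=\sum_kV_k.$$

The centered signal lies in $V$:

$$\bar{\mathcal Y}^*=\sum_{k\in[K]}\sum_{\alpha\in[r]^m}\lambda_{k,\alpha}\,(\bar H_{1k})_{:\alpha_1}\circ\cdots\circ(\bar H_{mk})_{:\alpha_m},\qquad \lambda_{k,\alpha}=w_k\prod_{j}(\nu_{jk})_{\alpha_j}.\tag{2}$$

We call the entries of $\lambda$ the *contrasts*. The tensors that they multiply are rational. If the contrasts satisfy no small integer relation, then every small integer relation among the entries of $\bar{\mathcal Y}^*$ must hold on all of $V$. This is how one tensor can reveal a subspace of large dimension.

## 3 Implementation: the Lattice-Lift algorithm

### 3.1 Algorithm

The algorithm first finds $V$. It then lifts $V$ to a space of partly symmetric tensors, from which the summands $V_k$ can be read off by linear algebra.

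**Algorithm 1: Lattice-Lift**

*Input:* a rational tensor $\mathcal Y$ and an integer $n\ge3$.

1. **Relations.** Round $2^{2N^4}N\,\mathrm{vec}(\bar{\mathcal Y})$ to an integer vector $\hat y$. Run the LLL algorithm [20] on the lattice $\{(u,\langle u,\hat y\rangle):u\in\mathbb Z^N\}$. Keep the output vectors of length at most $N^{4N}$. Let $\hat V\subseteq\mathbb R^N$ be the orthogonal complement of their $u$-parts.
2. **Lift.** Put $D=d^{m-1}$ and view $\hat V$ inside $\mathbb R^D\otimes\mathbb R^d$. Compute the space $\mathfrak C$ of all elements of $\hat V\otimes(\mathbb R^D)^{\otimes(n-1)}$ that are symmetric in the $n$ copies of $\mathbb R^D$.
3. **Split.** Compute the algebra $\mathfrak A=\{\phi\in\mathrm{End}(\hat V):(\phi\otimes I)\mathfrak C\subseteq\mathfrak C\}$. Compute the common eigenspaces $\hat V_1,\dots,\hat V_{\hat K}$ of its center.
4. **Cluster.** For component $k$ and mode $j$, put two indices in one cluster if the corresponding mode-$j$ slices agree for every tensor in $\hat V_k$. Project $\bar{\mathcal Y}$ orthogonally onto $\hat V$ and split the result along the $\hat V_k$.

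*Output:* $\hat K$, the clusterings, and the $\hat K$ summands from Step 4.

### 3.2 Tuning parameter and complexity

The only tuning parameter is $n$. To come within a fraction $\varepsilon$ of the threshold, we take $n=\lceil8/\varepsilon\rceil+2$. Steps 2–4 use rational linear algebra in dimension $N^{O(n)}$ and rational root finding. The running time is therefore $N^{O(1/\varepsilon)}$ times a polynomial in the input length. Real data can be rounded to $O(N^4)$ binary places, with the rounding error absorbed into $\mathcal E$.

## 4 Cluster recovery and its limits

Fix integers $m\ge2$ and $r,b\ge1$, and fix $\varepsilon\in(0,1)$. We use four assumptions.

**A1:** The matrices $H_{jk}$ are independent. Each has i.i.d. rows in $\{-b,\dots,b\}^r$ with covariance at least $I/b$. The row distribution may depend on $j$ and $k$.

**A2:** $K\le(1-\varepsilon)(d/r)^m$.

**A3:** $|\langle h,\lambda\rangle|\ge2^{-N^4}$ for every nonzero integer vector $h$ with $\|h\|_\infty\le2^{N^2}$.

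**A4:** $\|\mathcal E\|_F\le2^{-3N^4}$.

A1 says that cluster labels are assigned at random, possibly with unequal proportions. A3 is the meaning of "generic" in this paper. It excludes equal contrasts, but a small random perturbation ensures it (Lemma 2). Subject to A4, the noise may be adversarial.

**Theorem 1** *Assume A1 and A2. With probability at least $1-\exp(-cd^{1/5})$ over the $H_{jk}$, the sum $V=\sum_kV_k$ is direct and the following holds for all parameters and noise satisfying A3 and A4. Algorithm 1, with $n=\lceil8/\varepsilon\rceil+2$, runs in polynomial time and returns $\hat K=K$. Up to reordering the components, it returns all $mK$ clusterings exactly, and every centered component $w_k\bar a_{1k}\circ\cdots\circ\bar a_{mk}$ with Frobenius error at most $2^{-2N^4}$.*

With free levels, the restriction to centered components is necessary. Adding constants $t_k$ to the columns $a_{1k}$ changes $\mathcal Y^*$ by $\mathbf 1\circ\sum_kt_kw_k\,a_{2k}\circ\cdots\circ a_{mk}$, and this vanishes for some $t\ne0$ once $K>d^{m-1}$. With finite alphabets, integrality removes the ambiguity.

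**Corollary 1** *Assume A4. In each case below, a polynomial-time algorithm succeeds with probability at least $1-\exp(-cd^{1/5})$.*

*(a) The factors have finite alphabets and satisfy A1, the weights are independent with densities at most $2^d$, and $K\le(1-\varepsilon)d^m$. Then $K$ and all clusterings are recovered exactly, and every component $w_ka_{1k}\circ\cdots\circ a_{mk}$ is recovered with error at most $2^{-2N^4}$.*

*(b) The factors have a fixed number $s\ge2$ of free levels and satisfy A1. The levels are independent with densities at most $2^d$, the weights are deterministic with $|w_k|\ge2^{-d}$, and $K\le(1-\varepsilon)(d/(s-1))^m$. Then $K$ and all clusterings are recovered exactly.*

*(c) $\mathcal Y^*=\sum_kw_ka_k^{\circ m}$, with independent uniform $a_k\in\{\pm1\}^d$, weights as in (a), and $K\le(1-\varepsilon)(d/m)^m$. Then every $a_k$ is recovered up to sign.*

For $m=3$, part (c) handles almost $d^3/27$ components with the distribution studied in [3, 6]. This does not contradict [6], which bounds only low-degree polynomials.

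The main ingredient is the next result. It involves no lattice reduction and needs randomness in only one mode.

**Theorem 2** *Fix also $R,\kappa\ge1$ and an integer $n\ge2+4/\varepsilon$. Let $D\le d^\kappa$. Let $X_1,\dots,X_K$ be deterministic nonzero rational subspaces of $\mathbb R^D$, each of dimension at most $R$, whose orthogonal projections $\Pi_k$ satisfy*

$$\Big\|\sum_k\Pi_k\Big\|\le(1-\varepsilon)\frac dr,\qquad \max_{k\ne l}\|\Pi_k\Pi_l\|\le\frac{\varepsilon}{4Rn^3}.\tag{3}$$

*Let $H_1,\dots,H_K$ be independent matrices as in A1, and let $W_k$ be the column space of $\bar H_k$. With probability at least $1-\exp(-cd^{1/5})$, the sum $V=\sum_kX_k\otimes W_k$ is direct, and Steps 2–3 recover its summands from any rational basis of $V$ in polynomial time.*

For lines $X_k$ spread evenly in $\mathbb R^D$, the first norm in (3) is about $K/D$. Thus $V$ may occupy almost all of $\mathbb R^D\otimes\mathbb R^d$.

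Finally, we show that the threshold in Corollary 1(a) cannot be improved.

**Theorem 3** *Consider finite alphabets satisfying A1, with i.i.d. standard Gaussian weights independent of the factors, and with $K$ at most polynomial in $d$. In either case below, every estimator recovers the unordered family of first-mode clusterings with probability $o(1)$.*

*(a) $K\ge(1+\varepsilon)d^m$ and $\mathcal E=0$.*

*(b) $K\ge\varepsilon d^m$, and $\mathcal E$ is independent of the signal with i.i.d. $\mathcal N(0,\sigma^2)$ entries, where $\sigma\ge e^{-o(d)}$.*

All proofs are in the supplementary material below.

## 5 Conclusions

For random finite-alphabet factors with Gaussian weights and sufficiently small noise, the threshold for decomposition is the number of tensor entries, and polynomial time suffices up to any fixed fraction of it. The algorithm is a theoretical tool. Its precision and running time are impractical, and we report no experiments.

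Several questions remain open. We use $O(d^{4m})$ binary places per entry, while Theorem 3(b) only forces precision of order $d$ digits. We have not determined the best constants for symmetric tensors or for $s\ge3$ free levels. We also do not treat missing entries.

# Supplementary material

## A Recovering the span

We use the following guarantee from [20, (1.12) and (1.26)]. Given a basis of an integer lattice of rank $N$, LLL returns another basis in polynomial time. If the lattice contains $t$ independent vectors of length at most $\beta$, then the first $t$ output vectors have length at most $2^{(N-1)/2}\beta$.

**Lemma 1** *Let $B$ be an integer matrix with $N$ rows, at most $N$ columns, and entries at most $N^2$ in absolute value. Let $\lambda$ satisfy A3, and suppose $\|y-B\lambda\|\le N2^{-3N^4}$. Then Step 1, with $y$ in place of $N\,\mathrm{vec}(\bar{\mathcal Y})$, returns the column space of $B$. If $B$ has full column rank, then $\sigma_{\min}(B)\ge N^{-3N}$.*

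*Proof.* Put $\Gamma=2^{2N^4}$, so that $\|\hat y-\Gamma B\lambda\|\le N$. Let $t=\dim\ker B^\top$. By Cramer's rule, this kernel contains $t$ independent integer vectors whose nonzero entries are minors of $B$, up to sign. Hadamard's inequality bounds their lengths by $N^{3N}$. Each such vector $u$ satisfies $|\langle u,\hat y\rangle|\le N\|u\|$. Hence the first $t$ output vectors have length at most $2^{N/2}\cdot2N^{3N+1}\le N^{4N}$, and they are kept.

Conversely, suppose $\|u\|\le N^{4N}$ and $B^\top u\ne0$. The integer vector $B^\top u$ has entries at most $2^{N^2}$ in absolute value. By A3,

$$|\langle u,\hat y\rangle|\ge\Gamma2^{-N^4}-N^{4N+1}>N^{4N}.$$

So every kept vector has $u\in\ker B^\top$. The kept $u$-parts are independent and there are at least $t$ of them, so they span this kernel.

For the last claim, $\det(B^\top B)$ is a positive integer and $\|B\|\le N^3$. ∎

**Lemma 2** *Suppose $Kr^m\le N$. Then A3 holds with probability at least $1-2^{-N}$ in either of these cases:*

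*(a) $\lambda=(w_k)_k$ has independent entries with densities at most $2^N$.*

*(b) The weights are deterministic with $|w_k|\ge2^{-N}$, and all entries of the $\nu_{jk}$ are independent with densities at most $2^N$.*

*Proof.* There are at most $2^{2N^3}$ vectors $h$ to consider. Fix a nonzero one. In case (a), $\langle h,\lambda\rangle$ has density at most $2^N$, so this $h$ violates A3 with probability at most $2^{N+1-N^4}$.

In case (b), choose $h_{k,\alpha}\ne0$ and condition on all variables except $x_j=(\nu_{jk})_{\alpha_j}$, $j\in[m]$. Then $\langle h,\lambda\rangle$ is a polynomial $p$ that is affine in each $x_j$. Its coefficient $\beta$ of $x_1\cdots x_m$ satisfies $|\beta|\ge2^{-N}$. Writing $p=x_mp_1+p_0$ and using induction on $m$ gives

$$\mathbb P(|p|\le|\beta|\tau^m)\le2m\,2^N\tau.$$

Take $\tau=2^{-(N^4-N)/m}$. A union bound over $h$ finishes both cases. ∎

## B Independence of randomly labeled subspaces

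The first lemma is a variant of the pairing inequalities in [18, 21].

**Lemma 3** *Let $P_1,\dots,P_K$ be orthogonal projections with $\|\sum_kP_k\|\le\Lambda$. Let $\chi:[p]\to[v]$ take every value at least twice, and let $f_1,\dots,f_v:[K]\to[-1,1]$. Then*

$$\Big\|\sum_{k_1,\dots,k_v\in[K]}f_1(k_1)\cdots f_v(k_v)\,P_{k_{\chi(1)}}\cdots P_{k_{\chi(p)}}\Big\|\le\Lambda^v.$$

*Proof.* Read the product from right to left, storing each label $k_i$ in its own auxiliary copy of $\mathbb R^K$.

- At the first occurrence of $i$, apply $x\mapsto\sum_kP_kx\otimes e_k$, which has norm at most $\sqrt\Lambda$.
- At each intermediate occurrence, apply $\sum_kP_k\otimes e_ke_k^\top$, which has norm at most one.
- At the last occurrence, apply $\sum_kf_i(k)P_k\otimes e_k^\top$, which has norm at most $\sqrt\Lambda$.

Each map acts as the identity on the other auxiliary spaces. Their composition is the stated sum. ∎

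**Lemma 4** *Let $F_1,\dots,F_K$ be deterministic subspaces of $\mathbb R^M$, with $K$ and $M$ bounded by a fixed power of $d$. Suppose their orthogonal projections satisfy $\|\sum_kP_k\|\le\Lambda:=(1-\varepsilon)d/r$. Let $W_k$ be as in Theorem 2. With probability at least $1-\exp(-cd^{1/5})$, each $W_k$ has dimension $r$ and the sum $\sum_kF_k\otimes W_k$ is direct.*

*Proof.* We show that a linear dependence would give a common eigenvector of many independent mean-zero operators, and then exclude this by a second moment computation.

**Step 1: groups of coordinates.** Multiplying $H_k$ on the right by a deterministic invertible matrix, we may assume that its rows have covariance $I$. They remain bounded.

Put $L=\lfloor\sqrt d\rfloor$ and choose $L$ disjoint groups of $L$ coordinates in $[d]$. For each group $q$, let $Q_q$ be an $(L-1)\times d$ matrix whose rows are an orthonormal basis of the sum-zero vectors supported on that group. Define

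$$\xi_{qk}=Q_qH_k/\sqrt L=Q_q\bar H_k/\sqrt L,\qquad G_{qk}=\xi_{qk}^\top\xi_{qk}.$$

The matrix $G_{qk}$ is the empirical covariance of the rows of $H_k$ in group $q$. By Hoeffding's inequality, except with probability $\exp(-cd^{1/4})$,

$$\|G_{qk}-I\|\le d^{-1/8}\quad\text{for all }q,k.\tag{4}$$

In particular, $\dim W_k=r$.

Condition on the multiset of rows of each $H_k$ in each group, and assume (4). The $G_{qk}$ are now fixed, and the rows within each group are in independent uniformly random orders. If $x,y\in\mathbb R^L$ have sum zero and $O$ is a uniform permutation matrix, then

$$\mathbb E\,Ox=0,\qquad \mathbb E\,(Ox)(Oy)^\top=\frac{\langle x,y\rangle}{L-1}\Big(I-\frac{\mathbf 1\mathbf 1^\top}{L}\Big).$$

Let $\xi_{qk}^+=G_{qk}^{-1}\xi_{qk}^\top$, a left inverse of $\xi_{qk}$. For $k\ne l$, the matrix $\xi_{qk}^+\xi_{ql}$ has mean zero. For $k\ne l$ and $k'\ne l'$, independence and the last display give

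$$\mathbb E\,(\xi_{qk}^+\xi_{ql})_{\alpha\beta}(\xi_{qk'}^+\xi_{ql'})_{\alpha'\beta'}
=\frac{\delta_{kk'}\delta_{ll'}(G_{qk}^{-1})_{\alpha\alpha'}(G_{ql})_{\beta\beta'}+\delta_{kl'}\delta_{lk'}\delta_{\alpha\beta'}\delta_{\beta\alpha'}}{L-1}.\tag{5}$$

**Step 2: a common eigenvector.** Define $T_q$ on $(\mathbb R^M\otimes\mathbb R^r)^K$ by the blocks

$$(T_q)_{kk}=0,\qquad (T_q)_{kl}=P_kP_l\otimes\xi_{qk}^+\xi_{ql}\quad(k\ne l).$$

These operators are independent and have mean zero.

Suppose the sum is not direct. Then some nonzero $z=(z_k)$ with $z_k\in F_k\otimes\mathbb R^r$ satisfies $\sum_l(I\otimes\bar H_l)z_l=0$. Hence $\sum_l(I\otimes\xi_{ql})z_l=0$ for every $q$. Applying $P_k\otimes\xi_{qk}^+$ gives $T_qz=-z$.

Put $\ell=\lfloor d^{1/5}\rfloor$. Let $T$ be the average of $T_{q_1}\cdots T_{q_\ell}$ over all sequences of $\ell$ distinct groups. Then $Tz=\pm z$, so $\|T\|_F\ge1$. The conditional probability of failure is therefore at most $\mathbb E\|T\|_F^2$.

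Two products in this average have expected inner product zero unless they use the same set of groups. Consequently,

$$\mathbb E\|T\|_F^2\le(L-\ell)^{-\ell}\max_{q_1,\dots,q_\ell}\sum_{\pi}\Big|\mathbb E\big\langle T_{q_1}\cdots T_{q_\ell},\,T_{q_{\pi(1)}}\cdots T_{q_{\pi(\ell)}}\big\rangle\Big|,\tag{6}$$

where the $q_i$ are distinct and $\pi$ ranges over permutations of $[\ell]$.

**Step 3: the contribution of one gluing.** Expand an inner product in (6) over two paths of block labels, $k_0,\dots,k_\ell$ and $k'_0,\dots,k'_\ell$. They satisfy $k_0=k'_0$ and $k_\ell=k'_\ell$, and consecutive labels differ. The factor coming from $\mathbb R^M$ is

$$\mathrm{tr}\big(P_{k_0}\cdots P_{k_\ell}P_{k'_\ell}\cdots P_{k'_0}\big).\tag{7}$$

The permutation $\pi$ pairs each step of the first path with a step of the second. The two terms of (5) link the endpoints of paired steps in the same or in the opposite orientation. Call a choice of $\pi$ and of all $\ell$ orientations a *gluing*. Also link the two initial positions to each other, and the two final positions to each other.

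Each of the $2(\ell+1)$ positions now has exactly two links, both to the other path. The links thus form alternating cycles. Let $v$ be their number, and put $g=\ell+1-v\ge0$.

By (5), the block label is constant on each cycle. Summing the indices in $[r]$ around a cycle with label $k$ gives the trace of a product of matrices $I$, $G_{qk}$ and $G_{qk}^{-1}$, one for each link. This is a function of $k$ alone. By (4), its absolute value is at most $r(1+2d^{-1/8})^{p}$, where $p$ is the length of the cycle.

It remains to impose $k_{t-1}\ne k_t$ for $t\in[\ell]$. The constraints on the second path then follow from the gluing. Expand $\prod_t(1-\delta_{k_{t-1}k_t})$ over subsets $J\subseteq[\ell]$. The term for $J$ merges the cycles joined by steps in $J$, leaving $v(J)$ classes. Each class occurs at least twice in (7), so Lemma 3 applies. After the bounds on the cycle weights are factored out, it bounds the sum over labels by $M\Lambda^{v(J)}$.

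The $\ell$ steps form a connected multigraph on the $v$ cycles. A spanning tree has $v-1$ edges and leaves $g$ other edges. Since $\Lambda\ge1$,

$$\sum_J\Lambda^{v(J)}\le2^g\Lambda(\Lambda+1)^{v-1}.$$

Put $\Delta=r(\Lambda+1)$. One gluing therefore contributes, in absolute value, at most

$$M(L-1)^{-\ell}(1+2d^{-1/8})^{2\ell+2}\,2^g\Delta^{\ell+1-g}.\tag{8}$$

**Step 4: counting gluings.** A cycle containing $a$ positions of the first path has length $2a$, and the numbers $a-1$ sum to $g$. Hence at most $2g$ positions of the first path lie on cycles longer than two. Call these positions exceptional.

Suppose an interior position $t$ is not exceptional. Both its links go to one position of the second path. The partner and orientation of step $t$ identify that position. They therefore determine the partner and orientation of step $t+1$.

So a gluing is determined by its exceptional interior positions, together with the partners and orientations of the first step and of each step following such a position. There are at most $\ell^{2g}(2\ell)^{2g+1}$ gluings with a given $g$. Combining this with (6) and (8),

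$$\mathbb E\|T\|_F^2\le2\ell M\Delta\left(\frac{(1+o(1))\Delta}{(L-\ell)(L-1)}\right)^{\ell}\sum_{g\ge0}\Big(\frac{8\ell^4}{\Delta}\Big)^g.$$

Since $\ell^4=o(d)$, the series is at most two. The ratio in parentheses is $1-\varepsilon+o(1)$, and the prefactor is polynomial in $d$. The bound is thus at most $\exp(-cd^{1/5})$. ∎

## C Proof of Theorem 2

Lemma 4 with $F_k=X_k$ shows that the spaces $V_k=X_k\otimes W_k$ are nonzero and that their sum is direct, with the required probability. We next prove that

$$\mathfrak C=\bigoplus_k\mathrm{Sym}^n(X_k)\otimes W_k.\tag{9}$$

**The obstructions to symmetry.** Let $S$ be the orthogonal projection of $(\mathbb R^D)^{\otimes n}$ onto symmetric tensors. Put

$$\mathfrak D_k=X_k\otimes\mathrm{Sym}^{n-1}(\mathbb R^D),\qquad F_k=(I-S)\mathfrak D_k,$$

and let $P_k$ project orthogonally onto $F_k$. To apply Lemma 4, we bound $\|\sum_kP_k\|$.

Write $\Pi_k^{(i)}$ for $\Pi_k$ acting on the $i$th factor. Let $\iota_k$ be the inclusion of $\mathfrak D_k$, and let $A_k=\iota_k^\top S\iota_k$. Then

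$$P_k=(I-S)\,\iota_k(I-A_k)^+\iota_k^\top\,(I-S),$$

where $^+$ denotes the pseudoinverse.

Split $\mathfrak D_k$ into the eigenspaces of $\sum_{i\ge2}\Pi_k^{(i)}$, with eigenvalues $t=0,\dots,n-1$. The operator $A_k$ preserves them, because $S$ commutes with $\sum_{i\ge1}\Pi_k^{(i)}$. Let $\tau_i$ swap factors $1$ and $i$. For $Z\in\mathfrak D_k$ we have $SZ=\frac1n(Z+\sum_{i\ge2}\tau_iZ)$. Since $\Pi_k^{(1)}Z=Z$,

$$\langle Z,\tau_iZ\rangle=\langle\Pi_k^{(i)}Z,\tau_i\Pi_k^{(i)}Z\rangle\le\|\Pi_k^{(i)}Z\|^2.$$

Thus $A_k\preceq\frac{t+1}{n}I$ on eigenspace $t$. On the last eigenspace, $X_k\otimes\mathrm{Sym}^{n-1}(X_k)$, the operator $A_k$ is an orthogonal projection. Hence $(I-A_k)^+$ has norm at most $n/(n-2)$ on the eigenspaces $t\le1$, and at most $n$ on all the others. This gives

$$\iota_k(I-A_k)^+\iota_k^\top\preceq\frac n{n-2}\Pi_k^{(1)}+n\sum_{2\le i<i'\le n}\Pi_k^{(1)}\Pi_k^{(i)}\Pi_k^{(i')}.\tag{10}$$

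Let $\Lambda_0=(1-\varepsilon)d/r$ and $\rho=\varepsilon/(4Rn^3)$. A sum of projections has the same norm as the block matrix of their pairwise products. Bounding that norm by row sums and using (3),

$$\Big\|\sum_k\Pi_k^{\otimes3}\Big\|\le\max_k\sum_l\|\Pi_k\Pi_l\|^3\le1+\rho\max_k\sum_l\mathrm{tr}(\Pi_k\Pi_l)\le1+\rho R\Lambda_0.$$

Summing (10) over $k$ now yields

$$\Big\|\sum_kP_k\Big\|\le\Big(1+\frac\varepsilon2+\frac\varepsilon4\Big)\Lambda_0+n^3\le\Big(1-\frac\varepsilon5\Big)\frac dr.$$

By Lemma 4, with $\varepsilon/5$ in place of $\varepsilon$, the sum $\sum_kF_k\otimes W_k$ is direct with the required probability.

**The lift.** After reordering tensor factors, any $Z\in\mathfrak C$ can be written as $\sum_kZ_k$ with $Z_k\in\mathfrak D_k\otimes W_k$. Symmetry gives $\sum_k((I-S)\otimes I)Z_k=0$. By directness, each $Z_k$ is symmetric. Its first factor lies in $X_k$, so all $n$ factors do. This proves one inclusion in (9), and the other is immediate.

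**The algebra.** Let $\phi\in\mathfrak A$, $0\ne x\in X_k$ and $w\in W_k$. Then

$$\phi(x\otimes w)\otimes x^{\otimes(n-1)}\in\mathfrak C.$$

By (9), the part of this tensor in $V_l\otimes(\mathbb R^D)^{\otimes(n-1)}$ lies in $V_l\otimes X_l^{\otimes(n-1)}$. For $l\ne k$, condition (3) gives $x\notin X_l$, so this part is zero. Hence $\phi(x\otimes w)\in V_k$.

Symmetry then forces $\phi(x\otimes w)=x\otimes w'$ for some $w'\in W_k$. Comparing $x$, $x'$ and $x+x'$ shows that $w'$ does not depend on $x$. Thus $\phi$ acts on $V_k$ as $I\otimes\phi_k$ for some $\phi_k\in\mathrm{End}(W_k)$. Conversely, every such map preserves (9). Therefore

$$\mathfrak A=\bigoplus_kI_{X_k}\otimes\mathrm{End}(W_k).$$

Its center consists exactly of the maps that are scalar on each $V_k$, so the common eigenspaces are the $V_k$.

**Computation.** The lift, the algebra and its center are solution spaces of rational linear systems of polynomial size. Let $\zeta_1,\dots,\zeta_K$ be a rational basis of the center. For $k\ne l$, the eigenvalues of $\sum_i\theta^i\zeta_i$ on $V_k$ and $V_l$ are distinct polynomials in $\theta$ of degree at most $K$. Hence some $\theta\in[K^3]$ makes all $K$ eigenvalues distinct. These eigenvalues are rational because the $V_k$ are rational. They and their eigenspaces can be computed exactly in polynomial time by factoring the characteristic polynomial [20]. ∎

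## D Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Put $X_k=U_{1k}\otimes\cdots\otimes U_{m-1,k}$ and $W_k=U_{mk}$. We check (3) with $\varepsilon/2$ in place of $\varepsilon$.

The expected projection onto $U_{jk}$ commutes with coordinate permutations, annihilates $\mathbf 1$, and has trace at most $r$. Its norm is therefore at most $r/(d-1)$. By independence and A2,

$$\Big\|\mathbb E\sum_k\Pi_k\Big\|\le K\Big(\frac r{d-1}\Big)^{m-1}\le\mu:=(1-\varepsilon)\frac dr\Big(\frac d{d-1}\Big)^{m-1}.$$

The matrix Chernoff inequality [22] applies to independent projections on $\mathbb R^D$ whose expected sum has norm at most $\mu$. It gives

$$\mathbb P\Big(\Big\|\sum_k\Pi_k\Big\|\ge(1+t)\mu\Big)\le De^{-t^2\mu/3},\qquad 0<t\le1.$$

Taking $t=\varepsilon/4$ proves the first condition in (3), except with probability $e^{-cd}$.

For the second condition, normalize the row covariances to $I$. By Hoeffding's inequality, except with probability $e^{-c\sqrt d}$,

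$$\bar H_{jk}^\top\bar H_{jl}/d=\delta_{kl}I+O(d^{-1/4})\quad\text{for all }j,k,l.$$

Then every $U_{jk}$ has dimension $r$, and $\|\Pi_k\Pi_l\|=O(d^{-1/4})$ for $k\ne l$. Condition on the first $m-1$ modes and apply Theorem 2. The sum $V$ is direct, and Steps 2–3 split it into the $V_k$. This event depends only on the matrices $H_{jk}$.

By (2), $N\,\mathrm{vec}(\bar{\mathcal Y}^*)=B\lambda$, where the columns of $B$ are outer products of columns of the integer matrices $d\bar H_{jk}$. There are $Kr^m\le N$ columns, and they form a basis of $V$. The entries are at most $(2b)^mN\le N^2$ in absolute value. Centering does not increase the Frobenius norm of the noise, so Lemma 1 gives $\hat V=V$. Hence $\hat K=K$ and $\hat V_k=V_k$ after reordering.

Step 4 joins two indices exactly when the corresponding rows of $H_{jk}$ agree. Equal rows give equal entries of $a_{jk}$. If distinct rows $h,h'$ gave equal entries, then $\langle h-h',\nu_{jk}\rangle=0$. This would be a bounded nonzero integer relation among the contrasts of component $k$, contrary to A3. So the clusterings are exact.

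Finally, the error in each centered component is at most

$$\|B\|\,\sigma_{\min}(B)^{-1}\|\mathcal E\|_F\le N^{3N+3}2^{-3N^4}\le2^{-2N^4}.\qquad∎$$

*Proof of Corollary 1.* (a) Lemma 2(a) gives A3, so Theorem 1 applies. To obtain the uncentered components, also run Step 1 with $y=\mathrm{vec}(\mathcal Y)$. By Lemma 1, it returns the span of the integer tensors $a_{1k}\circ\cdots\circ a_{mk}$. Their centered versions are independent, so centering maps this span bijectively onto $V$. Pulling back the lines $V_k$ gives the lines spanned by the uncentered components. Project $\mathcal Y$ onto their sum and split the result. The same error bound applies.

(b) Condition on the last level $\mu_{jk}$ of every column. Lemma 2(b) gives A3, and Theorem 1 applies with $r=s-1$.

(c) Put $d'=\lfloor d/m\rfloor$. Restricting $\mathcal Y$ to $m$ disjoint index sets of size $d'$ gives independent sign factors, with $K\le(1-\varepsilon/2)(d')^m$. Since $d\le(d')^m$, Lemma 2(a) and Theorem 1 apply to this subtensor. They recover every $a_k$ on the first index set, up to sign.

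Do this with first index set $[d'-1]\cup\{i\}$ for each $i\in\{d',\dots,d\}$. Except with probability $K^2\,2^{2-d'}$, the restrictions of the $a_k$ to $[d'-1]$ are distinct up to sign. They let us match the components and their signs across these runs. A union bound over the runs completes the proof. ∎

## E Proof of Theorem 3

Let $H$ denote all the factor columns. We use this form of Fano's inequality: if every fixed guess is correct with probability at most $p$, then any estimator based on $\mathcal Y$ is correct with probability at most

$$\frac{I(H;\mathcal Y)+\log2}{\log(1/p)}.\tag{11}$$

By A1, no value of a factor entry has probability above $1-c_0$, where $c_0=1/(4b^3)$. A given partition is the level-set partition of at most $(2b+1)!$ vectors in $\{-b,\dots,b\}^d$. We may therefore take

$$p=K!\,\big((2b+1)!\,(1-c_0)^d\big)^K\le e^{-cKd}.$$

Let $B$ be the $N\times K$ integer matrix with columns $\mathrm{vec}(a_{1k}\circ\cdots\circ a_{mk})$. Each entry of $\mathcal Y^*$ has mean zero and variance at most $Kb^{2m}$.

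In case (b), the Gaussian channel bound gives

$$I(H;\mathcal Y)\le\frac N2\log\Big(1+\frac{Kb^{2m}}{\sigma^2}\Big)=o(Kd),$$

so (11) tends to zero.

In case (a), we first show that $B$ has rank $N$ with probability $1-o(1)$. Put $\varepsilon'=c_0^m\varepsilon/4$. By the directness in Theorem 1, the first $\lfloor(1-\varepsilon')N\rfloor$ columns are independent with probability $1-o(1)$. Exposing one mode at a time shows that a nonzero multilinear form is nonzero on a fresh component with probability at least $c_0^m$. So, until the rank is $N$, each further column raises it with conditional probability at least $c_0^m$. At least $\varepsilon N$ columns remain, and at most $\varepsilon'N+1$ increases are needed. A binomial tail bound proves the claim.

Now condition on $B$ having rank $N$, which multiplies $p$ by at most $1+o(1)$. Given $H$, the observation is Gaussian with covariance $BB^\top$. Its determinant is a positive integer, so the conditional differential entropy is at least $\frac N2\log(2\pi e)$. The entropy of the observation itself is at most $\frac N2\log(2\pi eKb^{2m})$. Hence

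$$I(H;\mathcal Y)\le\frac N2\log(Kb^{2m})=o(Kd),$$

and (11) again tends to zero. ∎
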